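# How Long Does the Optimal Secretary Rule Wait?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secretary problem with cardinal payoffs, $n$ candidates with independent values from a distribution $F$ arrive in turn, and the goal is to maximize the expected value of the one hired. Mahdian, McAfee and Pennock showed that under a monotone hazard rate, the best strategy with a single aspiration level explores fewer than $n/\ln n$ candidates. We ask how long the best of *all* strategies based on relative ranks explores. We show that $n/\ln n$ now becomes a lower bound: for every fixed continuous $F$ on $[0,\infty)$ with finite mean, and all sufficiently large $n$, the rank strategy that is optimal for $F$ explores more than $n/\ln n$ candidates. It never explores longer than the classical $n/e$ rule, and the upper limit of the fraction it explores is at least $e^{-\pi^2/6}\approx 0.193$. All three bounds are sharp, the two lower bounds asymptotically and even under a monotone hazard rate.

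## 1 Introduction

The classical solution of the secretary problem rejects about $n/e$ candidates and then hires the first one who beats them all. Mahdian, McAfee and Pennock [10] call a rule of this form an *aspiration strategy*, and study its exploration phase when the payoff is the value of the hired candidate. If the values have a monotone hazard rate, the best aspiration strategy explores fewer than $n/\ln n$ candidates. For uniform values it explores about $\sqrt n$ [1, 10]. Blanc et al. [2] give a sharp upper bound for aspiration strategies with general exchangeable values.

An employer who can compare candidates is not confined to aspiration strategies. Late in the search, she may settle for the second or third best seen so far. This option makes waiting more attractive, so one may ask whether a short exploration phase can still be optimal. The optimal rule based on ranks is given by a standard recursion, whose limit for a fixed payoff on ranks was studied by Mucci [11]. Its exploration phase is known for particular payoffs. For the expected rank, or equivalently for uniform values, it has length about $0.258n$ (Chow et al. [4]). Robbins [12] extended this to rising factorial moments of the rank, and Frank and Samuels [7] treated the probability of hiring one of the $r$ best. We are not aware of earlier sharp bounds that hold across distributions.

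In this paper we give such bounds. Let $F$ be continuous on $[0,\infty)$ with finite mean, and let $k_n$ be the exploration length of the rank strategy that is optimal for $F$. Then

$$\frac{n}{\ln n}<k_n\le 1+\frac{n-1}{e},\qquad \limsup_{n\to\infty}\frac{k_n}{n}\ge e^{-\pi^2/6},$$

where the first inequality holds once $n$ exceeds a threshold depending on $F$. There is a distribution with a monotone hazard rate for which $k_n\sim n/\ln n$ along a subsequence. So the ceiling found in [10] for aspiration strategies is, with the same constant, the floor for optimal rank strategies. The last inequality shows that no distribution stays near this floor for all $n$. Its constant is the limit of the cutoffs in Robbins's examples; what is new is that it applies to every $F$.

These results also bear on *competition complexity*, the number of candidates a stopping rule needs in order to match the expected maximum of $k$ values. Brustle et al. [3] showed that this number is unbounded in the worst case over $F$, even if the rule sees the values, and that order $k\log\log(1/\varepsilon)$ candidates suffice for a $1-\varepsilon$ approximation. Correa et al. [5] showed that for a fixed $F$ satisfying the extreme value condition, the lower limit of its ratio to $k$ is at most $e$. We remove the extreme value condition from that bound. We also show that for each fixed $F$ as above, $(1+o(1))k\ln k$ candidates suffice using ranks alone, and that this cannot be improved in general even if the values are seen.

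## 2 The Model

There are $n\ge2$ candidates, whose values are drawn independently from a continuous distribution $F$ on $[0,\infty)$ with finite mean $\mu$. These assumptions hold throughout. The distribution has a *monotone hazard rate* if it has a density $f$ and $f/(1-F)$ is non-decreasing.

The *relative rank* of candidate $t$ is her rank among the first $t$, where 1 is best. A *rank strategy* sees only relative ranks and must hire the last candidate if it reaches her. Like the optimal sample size in [10], the optimal rank strategy depends on $n$ and $F$.

Let $\mu_{r,t}$ be the expected $r$th largest of $t$ values. For real $w\ge0$ put
$$M_w=\int_0^\infty (1-F(y)^w)\,dy ,$$
so that $M_t=\mu_{1,t}$. The function $M_w$ is strictly increasing. The first $t$ relative ranks are independent and uniform, and are independent of the first $t$ values in sorted order. Hence the optimal payoff $V_t$ after $t$ rejections satisfies
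$$V_{n-1}=\mu,\qquad V_{t-1}=\frac1t\sum_{r=1}^t\max\{\mu_{r,t},V_t\}. \tag{1}$$
The optimal strategy hires candidate $t<n$, of relative rank $r$, if $\mu_{r,t}\ge V_t$. We write $\mathrm{OPT}_n=V_0$ for its payoff. We write $\mathrm{FULL}_n\ge \mathrm{OPT}_n$ for the optimal payoff of a rule that knows $F$ and sees the values.

Since $V_t$ is non-increasing, the times $t\ge1$ with $M_t<V_t$ form an initial segment $\{1,\dots,k_n\}$, where $0\le k_n\le n-2$. These candidates are rejected whatever their ranks, and we call $k_n$ the *exploration length*. By (1), $V_0=V_{k_n}\le M_{k_n+1}$. Therefore, for every integer $j\ge1$,
$$k_n<j\iff \mathrm{OPT}_n\le M_j. \tag{2}$$

## 3 Main Results

We begin with the lower bound. The proof shows that the gap between $M_{k_n+1}$ and $V_t$ grows doubly exponentially in $t/(k_n+1)$. Doubly exponential behavior is also behind the full-information bound in [3].

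**Theorem 1.** *For every $F$, we have $k_n>n/\ln n$ for all sufficiently large $n$.*

*Proof.* Put $k=k_n+1$, $\Delta_t=M_k-V_t$ and $\sigma=M_{2k}-M_k>0$. By (1) and (2),
$$0\le\Delta_t\le k\mu,\qquad \Delta_t-\Delta_{t-1}=\frac1t\sum_{r=1}^t\bigl(\Delta_t-(M_k-\mu_{r,t})\bigr)^+. \tag{3}$$
The term $r=1$ gives
$$\Delta_t-\Delta_{t-1}\ge\sigma/t\qquad(2k\le t<n). \tag{4}$$
Since the harmonic series diverges, each value of $k$ occurs for only finitely many $n$. Thus $k\to\infty$ as $n\to\infty$.

For $0<p<1$, continuity implies that $\{y:p\le F(y)\le(1+p)/2\}$ has positive length. So $\sigma=\int F^k(1-F^k)\,dy\ge C_p\,p^k$ for some $C_p>0$. As $p$ is arbitrary,
$$\varepsilon_k:=\frac1k\ln\frac{k\mu}{\sigma}\longrightarrow0.$$

*Claim.* For $1\le r\le t-k$, we have $M_k-\mu_{r,t}\le\sigma\bigl(1-\frac{r-1}{t-k}\bigr)^{-k}$.

*Proof.* Let $Z$ be the largest of the first $k$ values, $Z'$ an independent copy, and $R$ the rank of $Z$ among the first $t$ values. Then $\mathbb E[Z\mid R]=\mu_{R,t}$, and Jensen's inequality gives
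$$\sigma=\mathbb E(Z'-Z)^+\ge\mathbb E(M_k-\mu_{R,t})^+\ge \Pr(R\ge r)\,(M_k-\mu_{r,t}).$$
Moreover $\Pr(R\ge r)=\prod_{i=0}^{k-1}\bigl(1-\frac{r-1}{t-i}\bigr)\ge\bigl(1-\frac{r-1}{t-k}\bigr)^k$. This proves the claim.

Let $t_0=4000k$, and suppose that $n>t_0$. For $t_0\le t<n$ put $L_t=\ln(\Delta_t/\sigma)$. By (4), $\Delta_{t_0}\ge\sigma\ln 2000>e^2\sigma$. So for large $n$ we have $2\le L_t\le k\varepsilon_k\le k$.

Let $t>t_0$. Insert the claim in (3) and bound the sum of decreasing terms by an integral:
$$\begin{aligned}
L_t-L_{t-1}\ \ge\ \frac{\Delta_t-\Delta_{t-1}}{\Delta_t}
&\ge\frac{t-k}{t}\int_0^1\bigl(1-e^{-L_t}(1-x)^{-k}\bigr)^+dx\\
&=\Bigl(\frac1k-\frac1t\Bigr)\int_0^{L_t}(1-e^{u-L_t})e^{-u/k}\,du\\
&\ge\Bigl(\frac1k-\frac1t\Bigr)e^{-L_t/k}(L_t-1).
\end{aligned}$$
The equality uses $u=-k\ln(1-x)$. Since $e^{L_t/k}\le1+2L_t/k\le1+4(L_t-1)/k$, we obtain
$$\frac1k-\frac1t\le\ln\frac{L_t-1}{L_{t-1}-1}+\frac{4(L_t-L_{t-1})}{k}.$$
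Summing over $t_0<t<n$ gives
$$\frac{n-1}{k}-4000-\ln\frac nk\le\ln(k\varepsilon_k)+4,$$
and so $n/k\le\ln n+\ln\varepsilon_k+4005$. For large $n$ this yields $n/k\le\ln n-1$, which also holds if $n\le t_0$. Hence $k_n\ge n/(\ln n-1)-1>n/\ln n$ for large $n$. ∎

The hazard rate condition does not raise this bound.

**Theorem 2.** *There is a distribution on $[0,1]$ with a non-decreasing density, and hence a monotone hazard rate, for which $\liminf_n k_n\ln n/n=1$.*

*Proof.* Starting from $a_1=1/2$, define
$$\theta_j=\lceil e^{4/a_j}\rceil,\qquad b_j=\frac{2\ln\theta_j}{\theta_j},\qquad a_{j+1}=\frac{b_j}2 .$$
Then $b_j\le(8/a_j)e^{-4/a_j}<a_j$, so $a_j\downarrow0$. Define a continuous function $g$ on $(0,1]$ that equals $1/\theta_j$ on $[b_j,a_j]$, is linear on $[a_{j+1},b_j]$, and is constant on $[a_1,1]$. Its slope on $[a_{j+1},b_j]$ is at most $1/\ln\theta_j$. Thus $0\le g'\le1$ and $g(q)\le q$. Put
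$$\ell(q)=\exp\Bigl(-\int_q^1\frac{dx}{g(x)}\Bigr).$$
This function increases from $\ell(0)=0$ to $\ell(1)=1$. It is log-concave because $g$ is non-decreasing. It is convex because $\ell'=\ell/g$ is locally Lipschitz on $(0,1]$ and $\ell''=\ell(1-g')/g^2\ge0$ almost everywhere.

Let a value be $1-\ell(Q)$, with $Q$ uniform on $[0,1]$. Convexity of $\ell$ makes its density non-decreasing.

Fix $j$ and omit the subscript. For some $\beta>0$ we have $\ell(q)=\beta e^{\theta q}$ on $[b,a]$. By log-concavity, $\ell(q)\le\beta e^{\theta q}$ on all of $[0,1]$. The minimum of $\theta+1$ uniform variables is stochastically smaller than an exponential variable of rate $\theta+1$. Therefore
$$1-M_{\theta+1}\le\beta(\theta+1).$$

The full-information losses $W_i=1-\mathrm{FULL}_i$ satisfy $W_0=1$ and $W_{i+1}=\mathbb E\min\{\ell(Q),W_i\}$. Put $\kappa=1-\frac1{(1-a)\theta}$. If $W_i\ge\ell(q)$ with $q\in[b,a]$, then
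$$W_{i+1}\ge(1-q)\ell(q)\ge\beta e^{\theta q-q/(1-a)}\ge\ell(\kappa q).$$
Starting from $W_0\ge\ell(a)$, we conclude that $W_{n_j}\ge\ell(b)=\beta\theta^2$, where
$$n_j=\Bigl\lfloor\frac{\ln(a/b)}{\ln(1/\kappa)}\Bigr\rfloor .$$
Since $a_j\to0$ and $\ln(1/a_j)\le\ln\ln\theta_j$, we have shown that
$$\mathrm{FULL}_{n_j}<M_{\theta_j+1},\qquad n_j\sim\theta_j\ln\theta_j. \tag{5}$$
By (2), $k_{n_j}\le\theta_j\sim n_j/\ln n_j$. Theorem 1 gives the reverse inequality. ∎

The example uses a sparse sequence of horizons. The next theorem shows that passing to a subsequence is unavoidable. Its proof averages over horizons with a power weight, which reduces an arbitrary distribution to a power law. Such averaging is a standard device for convolution inequalities; see Drasin and Shea [6].

**Theorem 3.** *For every $F$, we have $\limsup_n k_n/n\ge\tau_*:=e^{-\pi^2/6}$.*

*Proof.* We use the Poisson form of the infinite secretary problem [8, 9]. Take a unit-rate Poisson process of points $(t,x)$ in $(0,1)\times(0,\infty)$, where $t$ is time and smaller $x$ is better. The relative rank of $(t,x)$ is one plus the number of earlier, better points. A *cutoff rule* with $0<t_1\le t_2\le\dots\le1$ selects the first point whose relative rank $r$ and time $t$ satisfy $t\ge t_r$. Let $X$ be the $x$-coordinate selected, with $X=\infty$ if there is none.

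The arrival times of points of relative rank $1,2,\dots$ form independent Poisson processes of intensity $dt/t$. A point of relative rank $j$ at time $t$ has $x$-coordinate distributed as $Y_j/t$, independently of the earlier relative ranks. Here $Y_j$ is a sum of $j$ independent unit exponentials. Write $\psi_s(x)=\int_1^xu^{s-1}du$.

The cutoffs in the following claim are those of [4, 12], with a real exponent in place of an integer.

*Claim.* For each $s>-1$ there are a cutoff rule and a number $\tau_s\ge\tau_*$ such that $\mathbb E\psi_s(X)=\mathbb E\psi_s(Y_1/\tau_s)$, and $\mathbb E|\psi_{s'}(X)|<\infty$ for $-1<s'<s+1$.

*Proof.* Take
$$t_r=\prod_{j\ge r}\Bigl(1+\frac{s+1}{j}\Bigr)^{-1/(j+s)},\qquad\tau_s=t_1 .$$
With $b=s+1$, the function $(x+b)\ln(1+b/x)$ is decreasing. Integrating it against $(x+b)^{-2}$ gives
$$\int_{j-1}^j\frac{\ln(1+b/x)}{x+b}\,dx\ge\frac{\ln(1+b/j)}{j+s}.$$
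Summing over $j$, and substituting $x=bu$ and then $v=1/(1+u)$,
$$-\ln\tau_s\le\int_0^\infty\frac{\ln(1+1/u)}{1+u}\,du=\int_0^1\frac{-\ln(1-v)}{v}\,dv=\frac{\pi^2}6. \tag{6}$$

The probability of no selection before $t\in[t_r,t_{r+1}]$ is $S(t)=S(t_r)(t_r/t)^r$. Since $(t_r/t_{r+1})^{r+s}=r/(r+s+1)$, induction gives
$$S(t_r)\,t_r^{-s}=t_1^{-s}\,\frac{\Gamma(r)\Gamma(s+2)}{\Gamma(r+s+1)}.$$
In particular $S(t_r)\to0$, so a point is selected almost surely. For $s'>-1$ we have $\sum_{j\le r}\mathbb EY_j^{s'}=\frac{\Gamma(r+s'+1)}{(s'+1)\Gamma(r)}$, and hence
$$\mathbb EX^{s'}=\sum_{r\ge1}\frac{\Gamma(r+s'+1)}{(s'+1)\Gamma(r)}\int_{t_r}^{t_{r+1}}S(t)\,t^{-s'-1}dt .$$
The $r$th term is $O(r^{s'-s-2})$. This proves the integrability assertion; for $s'=0$, use small exponents of both signs. For $s'=s$ the $r$th term equals $t_1^{-s}\Gamma(s+2)/((r+s)(r+s+1))$, and the sum is $t_1^{-s}\Gamma(s+1)$. This is the required identity when $s\ne0$.

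For $s=0$ we have $S(t_r)=1/r$ and $\mathbb E\ln Y_j-\mathbb E\ln Y_1=H_{j-1}$, the harmonic number. Separating the contributions of the selected rank and the selection time,
$$\mathbb E\ln X-\mathbb E\ln(Y_1/t_1)=\sum_{r\ge1}\frac{H_r-1}{r(r+1)}-\sum_{r\ge1}\frac1{r^2(r+1)} .$$
Both sums equal $\pi^2/6-1$. This proves the claim.

Suppose that the theorem fails. By (2), there are $0<c_0<c<\tau_*$ and $n_0$ such that
$$\mathrm{OPT}_n\le M_{c_0n}\qquad(n\ge n_0). \tag{7}$$
Let $\nu$ be the image on $(0,1]$ of Lebesgue measure on $\{y\ge0:F(y)<1\}$ under $y\mapsto1-F(y)$. Then $\int q\,d\nu=\mu$. By continuity, $\nu$ gives positive mass to every interval $(0,\varepsilon)$.

Fix $T>0$. Keep the points with $x\le T$, and give each the value $F^{-1}(1-x/T)$. Their number $N$ is Poisson with mean $T$. Given $N$ and the arrival times, a cutoff rule applied to the kept points is a rank strategy, except that it may hire nobody and earn zero. It selects the same point as before whenever $X\le T$. With $\mathrm{OPT}_0=0$ and $\mathrm{OPT}_1=\mu$, it follows that
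$$\int\Pr(X\le Tq)\,d\nu\le\mathbb E\,\mathrm{OPT}_N\le\int\bigl(1-e^{-T(1-(1-q)^{c_0})}\bigr)d\nu+n_0\mu\Pr(N<n_0).$$
Choose $q_0>0$ so that $1-(1-q)^{c_0}\le cq$ for $q\le q_0$. The last integral is then at most $\int(1-e^{-cTq})\,d\nu+(\mu/q_0)e^{-cq_0T}$. Define
$$K(x)=\Pr(X>x)-e^{-cx},\qquad I(T)=\int K(Tq)\,d\nu(q).$$
Since $\Pr(X\le x)\le x$, we have $|K(x)|\le x$. So there are $C,\delta>0$, *independent of the rule*, such that
$$I(T)\ge-C\min\{T,e^{-\delta T}\}\qquad(T>0). \tag{8}$$
For the rule of the claim with exponent $s$,
$$\int_0^\infty K(x)x^{s-1}dx=\mathbb E\psi_s(Y_1/\tau_s)-\mathbb E\psi_s(Y_1/c)<0, \tag{9}$$
and $\int_0^\infty|K(x)|x^{s'-1}dx<\infty$ for $-1<s'<s+1$.

Let $s_0=\sup\{s:\int q^{-s}d\nu<\infty\}\in[-1,\infty]$. We contradict (8) in each of three cases.

*Case 1: $-1<s_0<\infty$.* Use the rule with exponent $s=s_0$. By (9) and dominated convergence, for small $\varepsilon>0$,
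$$-\eta:=\int_0^\infty\Bigl(K(x)+|K(x)|\bigl(e^{\varepsilon|\ln x|}-1\bigr)\Bigr)x^{s-1}dx<0 .$$
For $B\ge1$ let $\omega_B(T)=\min\{T^{s+\varepsilon},B^{2\varepsilon}T^{s-\varepsilon}\}$. The ratio $\omega_B(x/q)/(x^s\omega_B(1/q))$ lies between $e^{-\varepsilon|\ln x|}$ and $e^{\varepsilon|\ln x|}$. Also $\int\omega_B(1/q)\,d\nu<\infty$. So Fubini's theorem applies, and the substitution $x=Tq$ gives
$$\int_0^\infty I(T)\,\omega_B(T)\frac{dT}T\le-\eta\int\omega_B(1/q)\,d\nu .$$
As $B\to\infty$, the right side tends to $-\eta\int q^{-s-\varepsilon}d\nu=-\infty$. By (8), the left side stays bounded below.

*Case 2: $s_0=\infty$.* Use the rule with a large exponent $s$, and integrate (8) against $T^{s-1}$. By (9),
$$\Gamma(s)\,(c^{-s}-\tau_s^{-s})\int q^{-s}d\nu\le C\,\Gamma(s)\,\delta^{-s}.$$
For large $s$ we have $c^{-s}-\tau_s^{-s}\ge c^{-s}-\tau_*^{-s}\ge1$. Letting $s\to\infty$ gives $\nu((0,\delta/2))=0$, which is false.

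*Case 3: $s_0=-1$.* Use the classical rule $t_1=1/e$, $t_2=t_3=\dots=1$. It selects the best point with probability $1/e$, independently of that point's $x$-coordinate. So $K(x)\le cx-(1-e^{-x})/e$. As $c<1/e$, there are $\eta,x_0>0$ with $K(x)\le-\eta x$ on $(0,x_0]$.

Take $s=-1+\varepsilon$ and $J(x)=\int_0^xK(u)u^{s-1}du$. Then $J\le0$ on $(0,x_0]$. For $x\ge x_0$ and small $\varepsilon>0$,
$$J(x)\le-\frac{\eta x_0^\varepsilon}{\varepsilon}+\frac{x_0^{\varepsilon-1}}{1-\varepsilon}\le-1.$$
Consequently
$$\int_0^BI(T)T^{s-1}dT=\int q^{-s}J(Bq)\,d\nu\le-\int_{q\ge x_0/B}q^{-s}d\nu\longrightarrow-\infty$$
as $B\to\infty$, contrary to (8). ∎

The constant is attained by an explicit distribution.

**Theorem 4.** *Let the values be distributed as $1-e^{-2Y-Y^2}$, where $Y$ is a unit exponential. This distribution has a monotone hazard rate, and $\limsup_n k_n/n=e^{-\pi^2/6}$.*

*Proof.* The hazard rate at the value corresponding to $Y=y$ is $e^{2y+y^2}/(2+2y)$, which is increasing. By Theorem 3 we need only bound $k_n$ from above, and we may restrict attention to those $n$ with $k_n\ge n/10$. All estimates below are uniform in $n/10\le t<n$.

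A value is $1-\ell(Q)$, where $Q$ is uniform and now $\ell(q)=\exp(1-(1-\ln q)^2)$. With $m=2+2\ln n$ and $A=e^{1-m^2/4}$,
$$\ell(x/n)=A\,x^me^{-(\ln x)^2}.$$
Put $R_{r,t}=1-\mu_{r,t}=\mathbb E\ell(B)$, where $B\sim\mathrm{Beta}(r,t-r+1)$, and put $D_t=A\,\Gamma(m+1)(n/t)^m$. Absorbing the factor $B^m$ into the density gives
$$\frac{R_{r,t}}{D_t}=\frac{\Gamma(r+m)}{\Gamma(r)\Gamma(m+1)}\cdot\frac{t^m\,\Gamma(t+1)}{\Gamma(t+m+1)}\cdot\mathbb E\,e^{-(\ln (nB'))^2}, \tag{10}$$
where $B'\sim\mathrm{Beta}(r+m,t-r+1)$. In particular $R_{1,t}\le D_t$.

Let $\Phi(u)=(1+u)\ln(1+u)-u\ln u$, an increasing bijection of $[0,\infty)$. Fix $u>0$ and take $r=\lceil um\rceil$. By Stirling's formula, the first factor in (10) is $e^{m\Phi(u)+o(m)}$. The second tends to 1. The variable $nB'$ has mean $\Theta(m)$ and variance $O(m)$, so it lies in $[1,m^2]$ with probability tending to 1. The third factor is therefore $e^{-o(m)}$. Thus, for fixed $h<\Phi(u)$ and large $n$, we have $R_{r,t}\ge e^{mh}D_t$.

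Define $\lambda_t=\frac1m\ln\bigl((1-V_t)/D_t\bigr)$. By (1),
$$1-V_{t-1}\ge\Bigl(1-\frac{um}t\Bigr)\min\{1-V_t,R_{r,t}\}.$$
Taking logarithms yields
$$\min\{\lambda_t,h\}-\min\{\lambda_{t-1},h\}\le(1+u+o(1))\ln\frac t{t-1}. \tag{11}$$
We have $\lambda_{k_n}<0$, because $1-V_{k_n}<R_{1,k_n}$. Also $\lambda_{n-1}=m/4-\ln m+O(1)\to\infty$. So for fixed $h\ge0$ and large $n$, there is a first time $t(h)>k_n$ at which $\lambda_t\ge h$. If $0\le h'<h<\Phi(u)$, summing (11) over $t(h')\le t\le t(h)$ gives
$$\ln\frac{t(h)}{t(h')}\ge\frac{h-h'}{1+u}-o(1).$$
Add these inequalities over a fixed partition of an interval $[0,\bar h]$ and let $n\to\infty$. Then refine the partition and let $\bar h\to\infty$. We obtain
$$\liminf_n\ \ln\frac n{k_n}\ge\int_0^\infty\frac{dh}{1+\Phi^{-1}(h)}=\int_0^\infty\frac{\ln(1+1/u)}{1+u}\,du=\frac{\pi^2}6,$$
where the last integral was evaluated in (6). ∎

We turn to the upper bound. The classical exploration length $k_n^{\mathrm{cl}}$ is the number of $t\in\{1,\dots,n-1\}$ with $\sum_{j=t}^{n-1}1/j>1$. Comparing the sum with an integral shows that $k_n^{\mathrm{cl}}\le1+(n-1)/e$.

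**Theorem 5.** *For every $F$ and every $n\ge2$, we have $k_n\le k_n^{\mathrm{cl}}$. For each $n$, equality holds for some Pareto distribution.*

*Proof.* Define $w_{n-1}=1$ and $w_{t-1}=w_t+(1-w_t/t)^+$. This is the recursion of the classical best-choice problem, multiplied by $n$. Downward induction gives $w_t=t\sum_{j=t}^{n-1}1/j$ for $t\ge\max\{1,k_n^{\mathrm{cl}}\}$. In particular $w_t\le t$ at $t=k_n^{\mathrm{cl}}+1$. Since always $w_{t-1}\le\max\{w_t,t\}$, we get $w_0\le k_n^{\mathrm{cl}}+1$.

*Claim.* Every rank strategy hires a value at most $y$ with probability at least $F(y)^{w_0}$.

*Proof.* Put $p=F(y)$, and call a candidate *bad* if her value is at most $y$. Let $U_t$ be the least probability of a bad hire after $t$ rejections. Let $N_t$ count the candidates among the first $t$ who are not bad. As in (1),
$$U_{n-1}=p,\qquad U_{t-1}=\frac1t\sum_{r=1}^t\min\{\Pr(N_t<r),U_t\}.$$
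We show by downward induction that $U_t\ge p^{w_t}$. If $w_t\ge t$, the step follows from $\Pr(N_t<r)\ge p^t\ge p^{w_t}$.

If $w_t<t$, realize $N_t$ as follows. Each candidate tosses two independent coins, with heads probabilities $p^{w_t/t}$ and $p^{1-w_t/t}$, and is bad if both show heads. Let $\mathcal A$ be the event that all $t$ first coins show heads. Then $\Pr(\mathcal A)=p^{w_t}\le U_t$, and so
$$U_{t-1}\ge\frac1t\sum_{r=1}^t\Pr(\mathcal A,\ N_t<r)=\mathbb E\Bigl[\frac{t-N_t}t\mathbf 1_{\mathcal A}\Bigr]=p^{w_t}p^{1-w_t/t}=p^{w_{t-1}}.$$
This proves the claim.

Integrating over $y$ gives $\mathrm{OPT}_n\le M_{w_0}\le M_{k_n^{\mathrm{cl}}+1}$, and (2) gives the bound.

For equality, take $F(y)=1-y^{-\alpha}$ on $[1,\infty)$ and let $\alpha\downarrow1$. Then $\mu\to\infty$, while $\mu_{r,t}$ stays bounded for $r\ge2$. As $\sum_r\mu_{r,t}=t\mu$, we get $M_t/\mu\to t$, and then $V_t/\mu\to w_t$ by (1). If $t=k_n^{\mathrm{cl}}\ge1$, then $w_t>t$, so $M_t<V_t$ for $\alpha$ near 1. ∎

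Finally, we state the consequences for competition complexity. Let $n_{\mathrm{rank}}(k)$ be the least $n$ with $\mathrm{OPT}_n\ge M_k$, and define $n_{\mathrm{full}}(k)$ in the same way from $\mathrm{FULL}_n$.

**Corollary 6.** *For every fixed $F$, as $k\to\infty$,*
$$n_{\mathrm{full}}(k)\le n_{\mathrm{rank}}(k)\le(1+o(1))\,k\ln k,$$
$$\liminf_k\frac{n_{\mathrm{rank}}(k)}k\le e^{\pi^2/6},\qquad\liminf_k\frac{n_{\mathrm{full}}(k)}k\le e.$$
*For the distribution of Theorem 2, $\limsup_k n_{\mathrm{full}}(k)/(k\ln k)=1$.*

*Proof.* Everything except the bound $e$ follows from (2), (5), and Theorems 1 and 3. If that bound fails, then (7) holds for $\mathrm{FULL}_n$ with some $c_0<1/e$. We repeat the proof of Theorem 3 with $\tau_*=1/e$. Rules may now see $x$, and only the claim in that proof needs to be replaced.

For $s>-1$, select the first point with $x\le(s+1)/(1-t)$. The probability of no selection before time $t$ is $(1-t)^{s+1}$. So $X$ is distributed as $(s+1)Q/B$, where $Q$ is uniform and $B\sim\mathrm{Beta}(s+1,1)$ is independent of $Q$. Its moments of order $s'\in(-1,s+1)$ are finite, $\mathbb EX^s=(s+1)^s$, and $\mathbb E\ln X=0$ when $s=0$.

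The identity in the claim therefore holds with $\tau_s=\Gamma(s+1)^{1/s}/(s+1)$, extended continuously to $s=0$. These are the reciprocals of the constants in [5]. The function $s(1+\ln\tau_s)$ vanishes at 0, and its derivative is $\Gamma'(s+2)/\Gamma(s+2)-\ln(s+1)$, which is positive by convexity of $\ln\Gamma$. Hence $\tau_s\ge1/e$, as required. ∎

The hazard rate condition thus plays a different role for the two classes of strategies. For aspiration strategies it forces the explored fraction to vanish. For optimal rank strategies no distribution in our model does so, and both lower bounds remain sharp under the condition. The Pareto distributions in Theorem 5 do not have a monotone hazard rate, and we leave open the best upper bound on $k_n$ within that class. The natural candidate is again the exponential distribution, which corresponds to the cutoff $\prod_{j\ge1}(1+1/j)^{-1/j}\approx0.284$ at $s=0$ in the proof of Theorem 3.
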